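# Short Proofs for the Budgeted Minimum Cost Flow Problem with Unit Upgrading Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the budgeted minimum cost flow problem with unit upgrading cost, BMCF(K), one chooses a flow and at most $K$ arcs on which a reduced cost is paid. Büsing, Kirchner, Koster and Thome proved that the problem is strongly $\mathcal{NP}$-complete and, unless $\mathcal P=\mathcal{NP}$, inapproximable, already on uncapacitated acyclic networks with one source. We derive this theorem from a single identity for a standard covering network.

We also give a short proof of their pseudo-polynomial bound for graphs of bounded tree-width. It uses one merging rule and allows capacities and several sources. For uncapacitated single-source instances on two-terminal series-parallel digraphs, the same rule gives a polynomial algorithm.

**Keywords:** Minimum cost flow, arc upgrading, complexity, tree-width

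## 1 Introduction

**Motivation** Suppose that a network operator can afford to improve $K$ links, after which traffic is routed at minimum total cost. Which links should be improved? Büsing et al. [2015] formalized this question as the BMCF(K) problem. Their main result (their Theorem 2) is that the problem is strongly $\mathcal{NP}$-complete, even with one source and no capacities. Their longest proof (of their Theorems 22 and 23) shows that this case is solvable in pseudo-polynomial time if the tree-width is bounded. We give simpler proofs of both results.

**Related Work** Büsing et al. [2015] reduce from 3-SAT. They use literal, variable and clause vertices, force a truth assignment by counting upgrades, and translate between flows and assignments in both directions. We know of no other published proof of their theorem. Their dynamic program adds dummy vertices, uses labels with five components, and treats the four node types of a nice tree-decomposition in five lemmas and a corollary.

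Dilkina et al. [2011] and Medya et al. [2016] prove hardness of upgrading vertices in order to shorten paths, the latter by a reduction from Set Cover. Kalinowski et al. [2013] use a network with layers of sets and elements for an incremental maximum flow problem. Such a network is also the textbook reduction from Set Cover to the directed Steiner tree problem. We use this known construction, and we claim only the resulting simplification for BMCF(K).

Cunningham and Geelen [2007] solve integer programs with a non-negative constraint matrix of bounded branch-width in pseudo-polynomial time by combining partial right-hand sides. Our dynamic program applies their idea to flows, with a path decomposition taking the role of non-negativity. Related dynamic programs are given by Ganian et al. [2017] for integer programs and by Mannens et al. [2021] for connected flows. The order in which we merge arcs is the passage from tree-decompositions to branch-decompositions of Robertson and Seymour [1991]. We prove what we need from these works.

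Zangwill [1968] exploits the structure of extreme single-source flows to minimize concave costs on special networks. Ward [1999] gives a polynomial algorithm for uncapacitated concave-cost flows on a class of series-parallel networks. Section 3.2 is in the spirit of these works, with an added upgrade budget.

**Contribution** Our hardness proof needs no variable gadget and no counting of upgrades. One formula for the cost of an upgrade set gives both directions of the reduction and the inapproximability. All restrictions of the original theorem are kept.

Our tree-width proof decomposes the arc set instead of the vertex set. The parts then share no arcs, so costs and flow balances simply add, and no node types or correction terms are needed. For width $w$ and total supply $D$, we keep at most $(K+1)(2D+1)^w$ labels per step. The count of Büsing et al. contains the factor $(D+1)^{w^2+3w+2}$. As a by-product, their pseudo-polynomial bound for uncapacitated single-source instances on two-terminal series-parallel digraphs becomes polynomial. We do not revisit their three polynomial special cases.

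**Outline** Section 2 states the problem and proves the hardness theorem. Section 3 contains the dynamic program, and Section 4 concludes.

## 2 Problem Definition and Complexity

We first fix notation and then give the reduction.

### 2.1 Problem Definition

Let $G=(V,A)$ be a loopless digraph with $n$ vertices and $m\ge1$ arcs. For a function $f$ on a set of arcs, let $\partial f(v)$ be the sum of $f$ over those of its arcs that leave $v$, minus the sum over those that enter $v$.

**Definition 1 (The BMCF(K) Problem).** *An instance consists of $G$, balances $b\in\mathbb Z^V$ with sum zero, capacities $u(a)\in\mathbb N\cup\{\infty\}$, rational costs $\underline c(a)\le\bar c(a)$, and a budget $K\in\mathbb N$. No cycle may have negative cost when $\underline c$ is used on at most $K$ arcs and $\bar c$ on the others. A solution is a pair $(f,U)$ with $0\le f\le u$, $\partial f=b$, $U\subseteq A$ and $|U|\le K$. The goal is to minimize*

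$$c(f,U)=\sum_{a\in U}\underline c(a)f(a)+\sum_{a\notin U}\bar c(a)f(a).$$

The decision version asks whether the optimum is at most a given number. A vertex with $b(v)>0$ is a *source*, and $D$ is the sum of the positive balances. We may assume $K\le m$.

For fixed $U$, the problem is an ordinary minimum cost flow problem. We use three textbook facts about it [Ahuja et al., 1993].

- **(F1)** It is solvable in polynomial time, and it has an integral optimum if it is feasible.
- **(F2)** An integral flow with $\partial f=b$ is a sum of $D$ unit flows on simple paths and of flows on cycles.
- **(F3)** In a feasible instance with one source and no capacities, it is optimal to route all demands along a shortest path arborescence rooted at the source.

### 2.2 Complexity

Vertex Cover asks, for a graph $(W,E)$ and a number $K$, whether some set of at most $K$ vertices meets every edge. It is $\mathcal{NP}$-complete [Karp, 1972].

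**Theorem 2.** *Deciding BMCF(K) is strongly $\mathcal{NP}$-complete. It is $\mathcal{NP}$-hard to decide whether the optimum is $0$, even on uncapacitated acyclic networks with one source, unit demands and costs in $\{0,1\}$. Unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm approximates these instances within any factor.*

*Proof.* By (F1), the set $U$ is a certificate, so the problem is in $\mathcal{NP}$.

Take a Vertex Cover instance with $E\neq\emptyset$ and keep its budget $K$. Let $V=\{s\}\cup W\cup E$, where $s$ supplies $|E|$ units and each $e\in E$ demands one. There are two kinds of arcs, all uncapacitated:

- $(s,v)$ for $v\in W$, with $\bar c=1$ and $\underline c=0$;
- $(v,e)$ for $v\in e\in E$, with $\bar c=\underline c=0$.

For $U\subseteq A$, let $C=\{v\in W:(s,v)\in U\}$. The paths from $s$ to $e$ are $s\to v\to e$ with $v\in e$. Such a path costs $0$ if $v\in C$ and $1$ otherwise. So (F3) gives

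$$\min_f c(f,U)=|\{e\in E: e\cap C=\emptyset\}|. \tag{1}$$

The sets $C$ that arise from $|U|\le K$ are exactly the subsets of $W$ of size at most $K$. Hence the optimum is $0$ if and only if there is a vertex cover of size at most $K$. All numbers are polynomially bounded, so the hardness is strong. An approximation algorithm returns cost $0$ exactly when the optimum is $0$, so it would decide Vertex Cover. □

No difficulty is hidden in the choice of Vertex Cover. Identity (1) holds for any family $E$ of non-empty subsets of $W$, so one can also start from 3-SAT. Let $W$ be the set of literals, let $E$ consist of the clauses and the pairs $\{x,\bar x\}$, and let $K$ be the number of variables. A set of at most $K$ literals meets all members of $E$ exactly when it is a satisfying assignment. This choice reproduces the network of Büsing et al. and shows that its variable and clause vertices play the same role.

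## 3 (Pseudo-)polynomially solvable Cases

We describe one dynamic program and apply it to two graph classes.

### 3.1 Graphs with bounded tree-width

Here capacities and the number of sources are arbitrary.

**Definition 3.** *A tree-decomposition of $G$ is a tree $T$ with a bag $X_t\subseteq V$ at each node $t$, such that the two ends of every arc lie in a common bag and the nodes whose bags contain any given vertex form a non-empty subtree. Its width is $\max_t|X_t|-1$. The tree-width of $G$ is the least possible width.*

For fixed $w$, a decomposition of width at most $w$ can be found in linear time if one exists [Bodlaender, 1996].

A *boundary vertex* of $B\subseteq A$ is a vertex incident with both an arc of $B$ and an arc of $A\setminus B$. We first show that $A$ can be assembled from sets with few boundary vertices.

**Lemma 4.** *Given a tree-decomposition of width $w$, one can build $A$ in polynomial time from its singletons by $m-1$ unions of two disjoint sets, so that every set that occurs has at most $w+1$ boundary vertices.*

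*Proof.* Root $T$ and assign each arc to one node whose bag contains both its ends. Work from the leaves to the root. At node $t$, unite one at a time the singletons of the arcs assigned to $t$ and the sets received from its children. Pass the result, if non-empty, to the parent.

Let $B$ be a singleton or union formed at $t$, and let $v\notin X_t$. The bags containing $v$ lie in one component of $T-t$, so all arcs at $v$ are assigned to that component. The set $B$ contains all or none of the arcs assigned to that component. Hence every boundary vertex of $B$ lies in $X_t$. □

A *partial solution* on $B$ is a pair $(f,U)$ with $f:B\to\{0,\dots,D\}$, $f\le u$ and $U\subseteq B$. Its *cost* is $c(f,U)$, summed over $B$ only. Its *label* is $(|U|,\partial f)$. The label is *admissible* for $B$ if

- $|U|\le K$,
- $|\partial f(v)|\le D$ for all $v\in V$, and
- $\partial f(v)=b(v)$ whenever no arc of $A\setminus B$ is incident with $v$.

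Partial solutions $p'$ and $p''$ on disjoint sets combine into a partial solution $p'\cup p''$ on the union. Both labels and costs add under this operation.

> **Algorithm 1: Merging.** Compute a list $L(B)$ for each set $B$ of Lemma 4, in order.
>
> 1. If $B$ is a singleton, the *candidates* are all partial solutions on $B$. If $B$ is formed as $B'\cup B''$, they are all $p'\cup p''$ with $p'\in L(B')$ and $p''\in L(B'')$.
> 2. For each admissible label that occurs, put one cheapest candidate with that label into $L(B)$.
>
> Return a cheapest member of $L(A)$, or report infeasibility if $L(A)$ is empty.

**Theorem 5.** *Given a tree-decomposition of width $w$, Algorithm 1 solves BMCF(K). It examines $\mathcal O\big(m(K+1)^2(2D+1)^{2w}\big)$ candidates, each in polynomial time. For bounded tree-width, the running time is therefore pseudo-polynomial, and it is polynomial if in addition all demands are unit demands.*

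*Proof.* By admissibility, every member of $L(A)$ is a solution.

Now suppose that the instance is feasible. By (F1) and (F2), there is an optimal solution $(f^*,U^*)$ in which $f^*$ is a sum of $D$ unit flows on simple paths, since deleting cycle flows does not raise the cost. Let $p_B$ be its restriction to $B$. Each path enters and leaves each vertex at most once. So $p_B$ has arc values at most $D$ and balances in $[-D,D]$. The other two admissibility conditions are inherited from $(f^*,U^*)$. Thus $p_B$ is a partial solution with an admissible label.

We claim that *$L(B)$ has a member with the same label as $p_B$ and no greater cost.* By step 2, it suffices to find such a candidate. If $B$ is a singleton, take $p_B$. If $B=B'\cup B''$, combine the members of $L(B')$ and $L(B'')$ given by induction. This works because labels and costs add. For $B=A$, the claim shows that the output is optimal.

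It remains to count. At a vertex that is not a boundary vertex of $B$, an admissible label has a forced balance: $0$ if the vertex meets no arc of $B$, and $b(v)$ otherwise. The at most $w+1$ remaining balances lie in $[-D,D]$, and all balances sum to zero. Hence

$$|L(B)|\le (K+1)(2D+1)^w.$$

A union has $|L(B')|\cdot|L(B'')|$ candidates and a singleton has at most $2(D+1)$, which gives the bound. With unit demands, $D\le n$. □

### 3.2 The BMCF(K) on series-parallel Graphs

A *two-terminal series-parallel digraph* is either a single arc from its start to its end, or is obtained from two disjoint such digraphs by one of two operations. A *series* operation identifies the end of the first with the start of the second. A *parallel* operation identifies the two starts and the two ends. The sequence of operations can be recovered in linear time [Valdes et al., 1982].

On these graphs, we can confine the labels of an optimal solution to a short list that is computed in advance.

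**Theorem 6.** *On two-terminal series-parallel digraphs, uncapacitated BMCF(K) with one source is solvable in polynomial time.*

*Proof.* In Algorithm 1, merge arc sets according to the series and parallel operations. Let $s_B$ and $t_B$ be the start and end of the piece with arc set $B$. Only they can be boundary vertices, and no arc of $B$ leaves $t_B$. Since balances sum to zero, an admissible label is determined by $|U|$ and the amount $-\partial f(t_B)$ delivered to $t_B$.

Suppose that the instance is feasible. By (F3), choose the flow $f^*$ in the proof of Theorem 5 so that at most one arc entering each vertex carries flow. Let $\varphi(B)$ be the amount that $f^*$ delivers to $t_B$ on arcs of $B$. Then $\varphi(A)=-b(t_A)$, and for $B=B'\cup B''$ there are two cases.

- *Parallel.* Both $\varphi(B')$ and $\varphi(B'')$ lie in $\{0,\varphi(B)\}$, since at most one arc entering $t_B$ carries flow.
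- *Series, with $B'$ first.* Here $\varphi(B'')=\varphi(B)$. Let $Z$ be the set of vertices of the second piece other than $t_B$. The flow entering $Z$ is $\varphi(B')$ and the flow leaving it is $\varphi(B)$. So $\varphi(B')=\varphi(B)-\sum_{v\in Z}b(v)$.

Starting from $\Phi(A)=\{-b(t_A)\}$, we can therefore compute sets $\Phi(B)\ni\varphi(B)$ from the top down without knowing $f^*$. Each step copies the set, shifts it, or adds the element $0$. There are $m-1$ operations, so $|\Phi(B)|\le m$.

Add the condition $-\partial f(t_B)\in\Phi(B)$ to admissibility, and generate only such candidates for singletons. The labels of all $p_B$ remain admissible, so the correctness proof of Theorem 5 is unchanged. Every list now has at most $(K+1)m$ members, and $\mathcal O(m^3(K+1)^2)$ candidates are examined. □

## 4 Conclusion

The hardness of BMCF(K) follows from identity (1): on a covering network, the cost of an upgrade set is the number of edges it leaves uncovered. The tree-width theorem follows from the additivity of labels and costs over disjoint arc sets. For uncapacitated single-source instances, Theorem 6 removes the pseudo-polynomial dependence on $D$ on two-terminal series-parallel digraphs. We have not determined for which other graphs of bounded tree-width this is possible.
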